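# A SHORT PROOF OF EXACT ERROR CORRECTION BY NONCONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Chartrand states that $\ell^p$ minimization, $0<p\le 1$, corrects any $r$ errors in a real linear code whose parity-check matrix satisfies the restricted isometry condition $\delta_{ar}+3\delta_{(a+1)r}<2$, where $a=3^{p/(2-p)}$. We give a short, self-contained proof. The tail of a kernel vector is neither cut into blocks nor written as an average of sparse vectors. It is replaced by one vector of signs, and expanding one square finishes the argument. The proof uses only the weaker hypothesis $\delta_{2r}<2/3$, and does not need $ar$ to be an integer.

***Index Terms***— Compressed sensing, error correction, nonconvex minimization, restricted isometry, linear codes.

## 1. INTRODUCTION

A sparse vector can often be identified from a few linear measurements by minimizing the $\ell^1$ norm. The restricted isometry constants $\delta_S$ of Candès and Tao [1] give sufficient conditions for this. For vectors with $r$ nonzero entries, one such condition is $\delta_{3r}+3\delta_{4r}<2$ [2]. Chartrand [3, Theorem 2.1] extended it to $\ell^p$ minimization, $0<p\le1$, in the form

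$$\delta_{ar}+3\delta_{(a+1)r}<2,\qquad a=3^{p/(2-p)}. \tag{1}$$

The difficulty in such results is that the constants $\delta_S$ describe only sparse vectors, while the small entries of a kernel vector, its *tail*, may be very numerous. Two methods are commonly used to deal with this.

The first sorts the tail, cuts it into blocks, bounds each block by its predecessor, and sums. This is the method of [2, 3]; in [3] the blocks have $ar$ elements, so $ar$ is treated as an integer. The short textbook version of the argument assumes $\delta_{2r}<1/3$ [4, Section 15.3]. With finer estimates, Andersson and Strömberg [5] reach $4/\sqrt{41}$ for $p=1$, and constants approaching $2/3$ for large $r$.

The second method, due to Cai and Zhang [6, 7], writes the tail as a convex combination of sparse vectors. For $p=1$ it shows that $\delta_r+\delta_{2r}<1$ suffices; see [6] and the simple derivation of Xu and Xu [8]. This condition follows from (1), and Gribonval and Nielsen [9] showed that recovery of all $r$-sparse vectors for $p=1$ implies the same for $p<1$. Together these results give the shortest alternative route to Chartrand's theorem that we know. It needs the decomposition lemma (proved in [7] by induction on the size of the support), a polarization estimate, and the transfer from $\ell^1$ to $\ell^p$. With a further quadratic identity among the sparse pieces, the method gives $\delta_{2r}<1/\sqrt2$ [7], and the $\ell^p$ extension of Song and Xia [10].

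In this paper we dispense with both decompositions. Only one linear functional of the tail matters, so one sparse vector suffices, and it can be written down directly. The inequality that justifies this, (6) below, is classical. It expresses the greedy solution of the continuous knapsack problem [11], and is the dual counterpart of the Cai–Zhang lemma, but its proof takes one line. Our contribution is the resulting argument; the sufficiency of $\delta_{2r}<2/3$ is already contained in [7, 10].

Section 2 gives the complete proof, using none of the results above. Section 3, which is not needed for Chartrand's theorem, shows that the same construction also yields the exact recovery conditions for sparse vectors of [7, 10].

## 2. ERROR CORRECTION

We work in the setting of [2, 3]. A plaintext $f\in\mathbb R^n$ is encoded by a real $m\times n$ matrix $A$ of full rank, $m>n$. The receiver sees $y=Af+e$, where the error $e$ is unknown. Let $B$ be a real matrix whose kernel equals the range of $A$, so that $Be=By$ is known. One can estimate the error by solving

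$$\min_d\|d\|_p^p\quad\text{subject to}\quad Bd=Be, \tag{2}$$

or the plaintext by solving

$$\min_g\|y-Ag\|_p^p. \tag{3}$$

The map $g\mapsto y-Ag$ is a bijection from $\mathbb R^n$ onto the feasible set of (2), and sends $f$ to $e$. Hence $f$ is the unique minimizer of (3) exactly when $e$ is the unique minimizer of (2).

We write $\|x\|_0$ for the number of nonzero entries of $x$, and $x_T$ for the vector that agrees with $x$ on $T$ and vanishes elsewhere. For real $S\ge0$, the constant $\delta_S$ is the least nonnegative number such that

$$(1-\delta_S)\|x\|_2^2\le\|Bx\|_2^2\le(1+\delta_S)\|x\|_2^2\quad\text{whenever }\|x\|_0\le S. \tag{4}$$

It is nondecreasing in $S$.

We need two observations. The first is the standard starting point, used also in [3]. Let $T_0$ be the support of $e$. If $e$ is not the unique minimizer of (2), there is an $h\neq0$ with $Bh=0$ and $\|e+h\|_p^p\le\|e\|_p^p$. Since $|\cdot|^p$ is subadditive,

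$$\|h_{T_0^c}\|_p^p\le\|e\|_p^p-\|e+h_{T_0}\|_p^p\le\|h_{T_0}\|_p^p. \tag{5}$$

The second produces the sign vector. Let $v,w\in\mathbb R^m$, with $\|v\|_\infty\le1$ and $\|v\|_1\le s$ for an integer $0\le s\le m$. Let $J$ index the $s$ largest entries of $|w|$, with ties broken arbitrarily, and put $z=\operatorname{sgn}(w_J)$, where $\operatorname{sgn}0=0$. Choose $\lambda\ge0$ with $|w|\ge\lambda$ on $J$ and $|w|\le\lambda$ off $J$. Then

$$|\langle w,v\rangle|\le\lambda\|v\|_1+\sum_{t\in J}\big(|w(t)|-\lambda\big)|v(t)|\le\lambda s+\sum_{t\in J}\big(|w(t)|-\lambda\big)=\langle w,z\rangle. \tag{6}$$

**Theorem 2.1.** *Let $A$, $B$ and $y=Af+e$ be as above, let $r=\|e\|_0$, and let $p\in(0,1]$. Suppose that $B$ satisfies Chartrand's condition (1), or merely that*

$$\delta_{2r}<2/3. \tag{7}$$

*Then $e$ is the unique minimizer of (2), and $f$ is the unique minimizer of (3).*

Condition (1) implies (7), because $a\ge1$ gives $3\delta_{2r}\le3\delta_{(a+1)r}<2$. This holds whether or not $ar$ is an integer.

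The idea of the proof is that a failure of recovery produces two sparse vectors, one much longer than the other, such that the longer one has an image under $B$ no longer than that of the shorter one.

*Proof of Theorem 2.1.* Suppose that recovery fails, and take $h$ as in (5). Then $T_0$ carries at least half of $\|h\|_p^p>0$, so $r\ge1$, and the set $T$ indexing the $r$ largest entries of $|h|$ also carries at least half. Thus $u=h_T\ne0$ and $v=h_{T^c}$ satisfy $\|v\|_p^p\le\|u\|_p^p$ and $Bv=-Bu$.

These relations are homogeneous, so we may scale $h$ to have $\|u\|_2^2=r$. The mean of $|h|^2$ over $T$ is then $1$. Hence the minimum of $|h|$ over $T$ is at most $1$, and by concavity so is the mean of $|h|^p$ over $T$. Therefore

$$\|v\|_\infty\le1,\qquad\|v\|_1\le\|v\|_p^p\le\|u\|_p^p\le r. \tag{8}$$

Apply (6) with $s=r$ and $w=(B^{\top}Bu)_{T^c}$. The resulting sign vector $z$ vanishes on $T$, has $\|z\|_2^2=\|z\|_0\le r$, and satisfies

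$$\langle Bu,Bz\rangle\ge|\langle Bu,Bv\rangle|=\|Bu\|_2^2. \tag{9}$$

On expanding the square, (9) gives $\|B(2u-z)\|_2^2\le\|Bz\|_2^2$. Both $2u-z$ and $z$ have at most $2r$ nonzero entries, and $u\perp z$. So (4), with $\delta=\delta_{2r}$, yields

$$(1-\delta)\big(4r+\|z\|_2^2\big)\le(1+\delta)\|z\|_2^2. \tag{10}$$

Hence $4r(1-\delta)\le2\delta\|z\|_2^2\le2\delta r$. This says $\delta\ge2/3$, contrary to (7). $\square$

## 3. DEPENDENCE ON THE EXPONENT

Condition (7) does not involve $p$. In particular, a matrix that satisfies (1) for one exponent corrects $r$ errors for every exponent in $(0,1]$, including $p=1$. To obtain conditions that weaken as $p$ decreases, we move the large entries of the tail into $u$, as is done in [7, 10], and then construct $z$ as before.

**Theorem 3.1.** *Let $A$, $B$ and $y=Af+e$ be as in Section 2, with $r=\|e\|_0\ge1$ and $p\in(0,1]$. Let $k$ be a positive integer, and put $b=(k/r)^{2/p-1}$. Suppose that either*

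$$\delta_k+(4b+1)\,\delta_{r+k}<4b \tag{11}$$

*or*

$$\delta_{r+k}<\sqrt{b/(b+1)}. \tag{12}$$

*Then $e$ is the unique minimizer of (2), and $f$ is the unique minimizer of (3).*

When $ar$ is an integer, the choice $k=ar$ gives $b=3$, and (11) relaxes (1) to $\delta_{ar}+13\delta_{(a+1)r}<12$. Condition (12) is that of Song and Xia [10], and for $p=1$ that of Cai and Zhang [7]. For $k=r$ it reads $\delta_{2r}<1/\sqrt2$, a constant that cannot be increased when $p=1$ [12].

*Proof of Theorem 3.1.* Suppose that recovery fails, and take $h$ as in (5). Then $h_{T_0}\ne0$, and we scale $h$ so that $\|h_{T_0}\|_p^p=k$. Let $T$ consist of $T_0$ and all other indices at which $|h|>1$, say $j$ of them. Put $u=h_T$ and $v=h_{T^c}$. Since $\|h_{T_0^c}\|_p^p\le k$, we have

$$\|v\|_\infty\le1,\qquad\|v\|_1\le\|v\|_p^p\le k-j.$$

The power mean inequality on $T_0$ gives $\|u\|_2^2\ge r(k/r)^{2/p}=bk$.

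Apply (6) with $s=\min(k-j,m)$ and $w=(B^{\top}Bu)_{T^c}$. We obtain a sign vector $z$ that vanishes on $T$, satisfies (9), and has

$$\|z\|_2^2=\|z\|_0\le k-j\le\|u\|_2^2/b.$$

Both $u$ and $z$ are supported in $U=T\cup\operatorname{supp}z$, which has at most $r+k$ elements.

As before, $\|B(2u-z)\|_2^2\le\|Bz\|_2^2$. Using (4) with $S=r+k$ on the left and $S=k$ on the right, we find

$$4(1-\delta_{r+k})\|u\|_2^2\le(\delta_k+\delta_{r+k})\|z\|_2^2\le(\delta_k+\delta_{r+k})\|u\|_2^2/b.$$

Thus (11) fails.

Next, by (4), the principal submatrix of the symmetric matrix $I-B^{\top}B$ indexed by $U$ has operator norm at most $\delta_{r+k}$. By (9), $\langle Bu,B(u-z)\rangle\le0$. Since $u\perp z$,

$$\|u\|_2^2\le\big\langle u,(I-B^{\top}B)(u-z)\big\rangle\le\delta_{r+k}\|u\|_2\|u-z\|_2\le\delta_{r+k}\sqrt{1+1/b}\;\|u\|_2^2.$$

Thus (12) fails as well. $\square$

## 4. CONCLUSIONS

Chartrand's theorem follows from applying the definition of the restricted isometry constant to two explicit vectors, $z$ and $2u-z$. No block estimates, convex decomposition, induction or polarization lemma are required. The passage from $\ell^p$ to $\ell^1$ is the single line (8), so the nonconvex and convex cases have the same proof.
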